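# At which quantiles is a covariate relevant? Sharp selection thresholds for spatial semivarying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract** A covariate may matter over one range of quantile levels and not over another. We determine how accurately these ranges can be recovered in a semivarying coefficient model with $d$ covariates on $n$ sites of $\mathbb Z^N$. We assume bounded, non-collinear covariates, coefficient curves that are bounded and smooth in an $\ell_1$-type norm, conditional densities of smoothness $1+a$ with $0\le a\le1$, bounded two-site densities, and negligible dependence beyond distance $m$. Put $\lambda=\{\log(dn)/n\}^{1/2}$ and $\mu=m^{N/2}\lambda\le 1$. Consider a parametric coefficient that vanishes on bands of levels of a fixed minimal length, and reaches a multiple of $\mu$ on every band of that length outside them. We locate the null bands to within $\rho$ whenever, on every interval of length $\rho$ outside them, the coefficient reaches a multiple of
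$$\lambda\sqrt\rho+\mu\rho+\sigma^2\rho^{a}.$$
Here $\sigma^2=k\mu^2$ in a $k$-sparse linear model with $k\le1/\mu$, and $\sigma^2=\mu$ if the number of relevant covariates is unrestricted. When the parametric covariates number at least $n^2$ and $d/2$, each term is necessary, for signals of the size that smoothness permits. We also give a threshold for nonparametric coefficients.

**Keywords** Geostatistics · Variable selection · Heterogeneity · Quantile process · Minimax rate

## 1 Introduction

Spatial responses are often heterogeneous. A covariate may move the upper quantiles of house prices or pollutant concentrations and leave the lower ones unchanged. Variable selection should then return, for each covariate, the set of levels at which it is relevant.

Wang et al. (2012) used penalized quantile regression to let the relevant set depend on the level. Belloni and Chernozhukov (2011) obtained rates that are uniform over levels, and Zheng et al. (2015) selected the covariates that are relevant somewhere in a given range. For inference in high dimensions, see Bradic and Kolar (2017), Belloni et al. (2019), Giessing and Wang (2023) and Jacobson et al. (2026).

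For spatial data, Wang and Zhu (2009) and Chu et al. (2011) treated linear models. Wang (2018) proved selection consistency in the spatial semivarying coefficient model for a fixed loss function, and hence at a fixed level. That paper stresses that the relevant set may change with the level, and remarks that ignoring spatial dependence does not harm consistency.

However, these results say little about where the relevant set changes. A continuous coefficient is arbitrarily small near such a level, so the usual minimal signal conditions fail there. If it leaves zero like $(\tau-\tau_0)_+^\kappa$, thresholding a root-$n$ estimator locates $\tau_0$ only to within $n^{-1/(2\kappa)}$. Smooth conditional densities force $\kappa\ge2$, so this is at best $n^{-1/4}$. To our knowledge, the best possible accuracy has not been determined.

Under conditions C1–C5 below, we show that the signal needed for accuracy $\rho$ is the three-term quantity in the abstract. The matching lower bound is for parametric coefficients in high dimensions, and for signals up to the order $\rho^{2+a}$ allowed by smoothness. The three terms have distinct meanings.

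(I) The first is $\sqrt\rho$ times the usual selection threshold. When it dominates, the accuracy is $\{\log(dn)/n\}^{1/(2\kappa-1)}$.

(II) The second is a cost of spatial dependence. It is below the first as long as a dependence neighbourhood has at most $1/\rho$ sites, a number that may grow polynomially in $n$.

(III) The third is the cost of the other covariates. With independent sites and no sparsity, it cancels the gain in (I) if the density is only Lipschitz, and is harmless if the density has a $\tfrac12$-Hölder derivative.

The main difficulty is to estimate the difference of a coefficient at two nearby levels far more accurately than $n^{-1/2}$, when the quantile surface may be known only to order $n^{-1/4}$. We fit the gap between two surfaces on top of a common estimate of the lower one. The reciprocal conditional density is linear in the covariates, which lets us remove the first-order errors without estimating it. For the lower bound, we show that many undetectably small effects can blur the response law so as to imitate exactly an effect confined to a short range of levels.

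Several ingredients are borrowed.

- Comparing slopes across levels goes back to Koenker and Bassett (1982), and our scan follows the multiscale principle of Dümbgen and Spokoiny (2001).
- For independent data and a fixed linear model, the exponent in (I) is what the Brownian limit of Gutenbrunner and Jurečková (1992) and the change-point rates of Raimondo (1998) would suggest. Item (II) is a form of "whitening by windowing" (Hart 1996).
- Our updates are those of Spencer (1977) and Kivinen and Warmuth (1997). Balancing weights appear in Javanmard and Montanari (2014), sequentially in Deshpande et al. (2018), and under $\ell_1$ bounds in Armstrong et al. (2020). Making residuals orthogonal to a whole class is the multiaccuracy of Hébert-Johnson et al. (2018).
- The lower bound uses sparse mixtures as in Ingster et al. (2010). For the distortion of quantiles by small measurement errors, see Chesher (2017).

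Section 2 presents the model, the procedure and the theorems. Section 3 works out three examples. All proofs are in the Appendix.

## 2 Variable selection over a continuum of levels

### 2.1 Spatial semivarying coefficient quantile models

We observe $(Y_i,X_i,Z_i,U_i)$ on a rectangle of $\mathbb Z^N$ with sides $n_1,\dots,n_N$ and $n=\prod_l n_l$ sites. All sites have the same marginal law. Here $X_i\in[-1,1]^p$ has first coordinate $1$, $Z_i\in[-1,1]^q$ and $U_i\in[0,1]$. Write $W=(X^T,Z^T)^T$, $\xi=(W,U)$ and $d=p+q$. For $\tau$ in a fixed compact interval $\mathcal T\subset(0,1)$, the conditional quantile of $Y$ is
$$Q(\tau\mid\xi)=X^T\alpha(U,\tau)+Z^T\beta(\tau)=W^T\theta(U,\tau).\tag{1}$$
The components of $\alpha$ are called nonparametric and those of $\beta$ parametric. Fix $0<\varepsilon\le|\mathcal T|/4$.

**Definition 1** The *null set* $\mathcal N_j$ is the union of the closed intervals of length $\varepsilon$ in $\mathcal T$ on which $\theta_j(\cdot,\tau)\equiv0$. The *signal at scale* $\rho$ is
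$$s_j(\rho)=\inf_I\ \sup_{\tau\in I}\ \sup_u|\theta_j(u,\tau)|,$$
where $I$ ranges over intervals of length $\rho$ in $\mathcal T\setminus\mathcal N_j$, and $\inf\emptyset=\infty$.

*Remark 1* Isolated zeros are excluded from $\mathcal N_j$ on purpose. Subtracting $Z_j\beta_j(\tau)$ from $Y$ creates a zero at $\tau$. For independent sites with bounded Fisher information for location, this changes the law by $O(\sqrt n|\beta_j(\tau)|)$ in total variation. So a test that is valid for the single hypothesis $\beta_j(\tau)=0$ has no power below $n^{-1/2}$.

For $g:[0,1]\to\mathbb R^d$, put $\|g\|=\sum_j\{|g_j(0)|+\mathrm{TV}(g_j)\}$, where TV is the variation in $u$. A dot denotes $\partial/\partial\tau$. Fix $L\ge1$, $\gamma>0$ and $a\in[0,1]$, and let $1\le m\le\min_l n_l/4$ be an integer.

**C1.** $\|\theta(\cdot,\tau)\|\le L$, $\|\dot\theta(\cdot,\tau)\|\le L$ and $\|\dot\theta(\cdot,\tau)-\dot\theta(\cdot,\tau')\|\le L|\tau-\tau'|$.

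**C2.** The Hölder seminorms of order $\gamma$ of $\alpha_j(\cdot,\tau)$ and $\alpha_j(\cdot,\tau)-\alpha_j(\cdot,\tau')$ are at most $L$ and $L|\tau-\tau'|$.

**C3.** The conditional density $f(\cdot\mid\xi)$ is bounded by $L$ and $L$-Lipschitz. If $a>0$, its derivative is $a$-Hölder with constant $L$.

**C4.** $U$ has a density between $1/L$ and $L$, and $E(|W^Tb|\mid U)\ge\|b\|_\infty/L$ for all $b\in\mathbb R^d$.

**C5.** For $i\ne i'$, the conditional density of $(Y_i,Y_{i'})$ given $(\xi_i,\xi_{i'})$ exists and is at most $L$. The joint law of the data in any cube of side $m$ and the data at sup-distance at least $m$ from it is within $n^{-2}$, in total variation, of the product of the two laws.

Condition C1 bounds the total size of the coefficients, but all of them may be nonzero. The supremum of $|w^Tb|$ over the covariate cube is $\|b\|_1$, a fact familiar from non-crossing constraints (Bondell et al. 2010). Hence C1 holds whenever the surface (1) and its first two $\tau$-derivatives are bounded and Lipschitz in $u$, uniformly over that cube.

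Condition C4 says that no covariate is nearly a linear combination of the others. Condition C5 uses $\beta$-mixing, whereas Wang (2018) uses $\alpha$-mixing. Exponential $\beta$-mixing, with a polynomial factor for the sizes of the sets, gives $m=O(\log n)$.

Put $\lambda=\{\log(dn)/n\}^{1/2}$ and $\mu=m^{N/2}\lambda$, and assume $\mu\le1$ throughout. We consider two classes.

- $\mathcal P$ consists of all laws satisfying (1) and C1–C5. For this class set $\sigma^2=\mu$.
- $\mathcal P_k$, for $1\le k\le1/\mu$, is the subclass in which $\theta$ does not depend on $u$ and has at most $k$ nonzero slopes at each level. Here every coefficient is treated as parametric, and $\sigma^2=k\mu^2$.

In both cases define
$$r(\rho)=\lambda\sqrt\rho+\mu\rho+\sigma^2\rho^a.\tag{2}$$

### 2.2 The main results

We first construct the estimators.

*Blocks.* Take $2R$ cubes of side $m$ at mutual distance at least $m$, with $R\asymp n/m^N$. Half are reserved for pilot estimates, and the others are visited in the order $t=1,\dots,R$. For variables $x_i$ attached to sites, $\langle x\rangle_t$ is their average over block $t$.

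*Probes.* A probe for covariate $j$ is a functional
$$\ell(g)=h^{-1}\int_A\Big(\frac{u-\inf A}{h}\Big)^{l}g_j(u)\,du,$$
where $A$ is a dyadic interval of length $h\ge\mu^2$ and $0\le l<\gamma$ is an integer. For a parametric coefficient we use only $A=[0,1]$ and $l=0$. Write
$$\mu_h=\mu/\sqrt h,\qquad \sigma_h^2=\sigma^2/\sqrt h,\qquad\chi=1\{U\in A\},\qquad \mathbb Px=(Rh)^{-1}\sum_t\langle x\rangle_t .$$
Let $\phi\in\mathbb R^{dn}$ have entries $\chi W_{j'}1\{U\ge s/n\}$ for $j'\le d$ and $0\le s<n$. Each $b\in\mathbb R^{dn}$ defines a step function $g_b$ with $\phi^Tb=\chi W^Tg_b(U)$. Define $\mathbf l$ by $\mathbf l^Tb=\ell(g_b)$, so that $\|\mathbf l\|_\infty\le1$.

*Updates.* Let $\mathcal E(z)_l=\sinh z_l/\sum_{l'}\cosh z_{l'}$, which satisfies $\|\mathcal E(z)\|_1\le1$. For vectors $x_i$ and $\nu>0$, put
$$\vartheta_t[x,\nu]=\mathcal E\Big(\frac{\mu_h}{\nu}\sum_{s<t}\langle x\rangle_s\Big).$$

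Fix a probe and levels $\tau<\tau'=\tau+\delta$. Lemma 3 supplies a pilot $\widetilde Q$ with
$$|\widetilde Q|\le L,\qquad h^{-1}E\big[\chi\{\widetilde Q(\xi)-Q(\tau\mid\xi)\}^2\big]\le C\sigma_h^2,\tag{3}$$
where the expectation is over a new $\xi$. Set $\nu=(\delta/m^N)^{1/2}+\delta+\mu_h$ and $\operatorname{sgn}0=0$. For each site $i$ of block $t$, compute
$$\begin{aligned}
w_i&=-\operatorname{sgn}\big(\phi_i^T\vartheta_t[x^0,1]\big), & x_i^0&=w_i\phi_i-hL^{-2}\mathbf l,\\
\widehat Q_i&=\widetilde Q(\xi_i)+(\sigma^2/\mu)\,\psi_i^T\vartheta_t[x^1,1], & x_i^1&=\psi_i\big(\tau-1\{Y_i\le\widehat Q_i\}\big),\\
\widehat D_i&=2L\delta\,\psi_i^T\vartheta_t[x^2,\nu], & x_i^2&=\psi_i\big(\delta-1\{Y_i\le\widehat Q_i+\widehat D_i\}+1\{Y_i\le\widehat Q_i\}\big),
\end{aligned}$$
where $\psi_i=(\phi_i^T,w_i\phi_i^T)^T$. The signs $w_i$ isolate covariate $j$. The value $\widehat Q_i$ tracks the lower quantile, and $\widehat D_i$ tracks the gap to the upper one. The estimators of the coefficient and of its increment are
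$$\widehat\ell(\tau)=L^2\,\mathbb P(w\widehat Q),\qquad\widehat\ell(\tau,\tau')=L^2\,\mathbb P(w\widehat D).$$

*Selection.* Use the grid $\mathcal T\cap n^{-1}\mathbb Z$, and put $r_h(\delta)=r(\delta)/\sqrt h+\mu_h^2$. Reject an interval $J$ for covariate $j$ if, for some probe and some grid levels in $J$,
$$|\widehat\ell(\tau)|>C_0\mu_h\quad\text{or}\quad|\widehat\ell(\tau,\tau')|>C_0\,r_h(\tau'-\tau).$$
Let $\widehat{\mathcal N}_j$ be the union of the closed intervals of length $\varepsilon$ in $\mathcal T$ that are not rejected.

Put $e_j=1$ for a parametric coefficient and $e_j=2\gamma/(2\gamma+1)$ for a nonparametric one. The constants $C,C_0,C_1$ below depend only on $L,\gamma,N,\mathcal T,\varepsilon$.

**Theorem 1 (Selection at all levels)** *For every law in $\mathcal P$ or $\mathcal P_k$, with the corresponding $\sigma$, the following hold with probability at least $1-C/n$, simultaneously for all $j$ and all $0<\rho\le\varepsilon$.*

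*(I) $\mathcal N_j\subset\widehat{\mathcal N}_j$.*

*(II) If $s_j(\varepsilon)\ge C_1\mu^{e_j}$ and $s_j(\rho)\ge C_1\rho\{r(\rho)/\rho\}^{e_j}$, then every point of $\widehat{\mathcal N}_j$ is within $\rho$ of $\mathcal N_j$.*

Part (I) is a simultaneous confidence statement and needs no signal condition. For a parametric coefficient, the second condition in (II) is $s_j(\rho)\ge C_1r(\rho)$. No signal condition is placed on the other covariates. The theorem rests on the following bound.

**Theorem 2 (Estimation of increments)** *In the same setting, with probability at least $1-C/n$, for all covariates, probes and grid levels $\tau<\tau'$,*

*(I) $|\widehat\ell(\tau)-\ell\{\theta(\cdot,\tau)\}|\le C_0\mu_h$;*

*(II) $|\widehat\ell(\tau,\tau')-\ell\{\theta(\cdot,\tau')-\theta(\cdot,\tau)\}|\le C_0\,r_h(\tau'-\tau)$.*

**Definition 2** Estimated sets $\widehat{\mathcal N}_j$ *resolve* $(\rho,b)$ for a group of covariates if $\widehat{\mathcal N}_j$ is within Hausdorff distance $\rho$ of $\mathcal N_j$ for every $j$ in the group with $s_j(\rho)\ge b$ and $s_j(\varepsilon)\ge1$.

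**Theorem 3 (Optimality)** *There are $L_0,c>0$ with the following property. Let $L\ge L_0$, $n\to\infty$, $\rho\le\varepsilon/25$ and $0<b\le c\rho^{2+a}$.*

*(I) If $q\ge\max(p,n^2)$ and $b\le c\,r(\rho)$, then for every procedure the worst-case probability of resolving $(\rho,b)$ for the parametric coefficients is at most $1/2+o(1)$. This holds over $\mathcal P$ and over each $\mathcal P_k$.*

*(II) If $p\ge\max(q,n)$ and $b\le c\rho(\lambda/\sqrt\rho)^{2\gamma/(2\gamma+1)}$, the same holds over $\mathcal P$ for the nonparametric coefficients.*

The cap $\rho^{2+a}$ is the order by which a function of smoothness $2+a$ can grow within $\rho$ of an interval where it vanishes. In the range covered by Theorem 3, therefore, (2) is the threshold for parametric coefficients up to constants. The nonparametric threshold is sharp when the first term of (2) dominates. We do not claim that it is sharp otherwise.

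**Corollary 1** *Let $\mu\to0$ and $\kappa\ge2+a$. With probability tending to one, the null sets of all parametric coefficients satisfying $s_j(t)\ge t^\kappa/L$ for $t\le\varepsilon$ are recovered within Hausdorff distance $O(\rho^*)$, where*
$$\rho^*=\lambda^{2/(2\kappa-1)}+\mu^{1/(\kappa-1)}+\sigma^{2/(\kappa-a)}.$$
*If $\kappa>2+a$, $q\ge\max(p,n^2)$ and $L$ is large enough, then $\rho^*$ is the minimax rate for this task over $\mathcal P$ and over each $\mathcal P_k$.*

### 2.3 Issues in implementation

The procedure uses neither $\rho$ nor $\kappa$, and needs no model for the spatial covariance. It does use $L,a,\gamma,m,\varepsilon$, and $k$ in the sparse class. We have not optimized the constants or studied data-driven choices of these inputs.

Over $\mathcal P$, each estimator is a single pass through the blocks, and the total cost is polynomial in $n$ and $d$. Over $\mathcal P_k$, our pilot is an exhaustive search.

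*Remark 2* Sparsity enters the upper bounds only through (3). For parametric coefficients, Theorems 1 and 2 hold with any pilot and any $0<\sigma^2\le\mu$, on the event that (3) holds with $h=1$ at all grid levels.

## 3 Examples

*Example 1 (fixed dimension).* Let $p$ and $q$ be fixed, as in Wang (2018), with $\gamma>1$, $a=0$ and $m=O(\log n)$. A Hölder ball has sup-norm entropy $O(\eta^{-1/\gamma})$ at radius $\eta$ (van der Vaart and Wellner 1996, Theorem 2.7.1). So (9) below gives a pilot with $\sigma^2=\mu^{4\gamma/(2\gamma+1)}=o(n^{-2/3})$. By Remark 2, parametric null sets are located within $O\{(\log n/n)^{1/(2\kappa-1)}\}$ for every $\kappa\ge2$. For $\kappa=2$, the exponent improves from $1/4$ to $1/3$.

*Example 2 (many covariates).* Take independent sites, $a=0$ and $\kappa=2$. Over $\mathcal P_k$, the accuracy attained is $\lambda^{2/3}+\sqrt k\,\lambda$. It keeps the exponent $1/3$ up to $k\asymp\lambda^{-2/3}$, and falls to the exponent $1/4$ at $k\asymp\lambda^{-1}$. If instead $a\ge1/2$ and $\kappa\ge 2+a$, the accuracy is $\lambda^{2/(2\kappa-1)}$ over all of $\mathcal P$.

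*Example 3 (long dependence range).* Take $a=1$, $\kappa>3$ and the class $\mathcal P$, under the conditions of the last assertion of Corollary 1. The minimax rate equals the rate for independent sites if and only if
$$m^N=O\big[\{n/\log(dn)\}^{1/(2\kappa-1)}\big].$$

## 4 Appendix

The letters $C,c$ denote positive constants that may change between appearances. "With high probability" means with probability at least $1-C(dn)^{-5}$.

By C5, the joint law of the $2R$ blocks is within $1/n$ of the product of their laws. In the upper bounds we may therefore assume that the blocks are independent.

Call $x$ *predictable* if $x_i=x_t(Y_i,\xi_i)$ on block $t$, where the function $x_t$ is determined by the pilot blocks and the earlier blocks. Let $E_t$ be expectation given those blocks, and put
$$\mathbb Ex=(Rh)^{-1}\sum_tE_t\langle x\rangle_t .$$
Each term integrates $x_t$ against the one-site law, so we may condition on $\xi$ inside $\mathbb E$. Note that $\log(dn)/(Rh)\asymp\mu_h^2\le1$. We write $F$ and $f$ for the conditional distribution function and density.

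**Lemma 1** *Let $x$ be predictable, with at most $2dn$ coordinates and $\|x\|_\infty\le C$. Suppose that $E_t\langle\|x\|_\infty\rangle_t^2\le Ch\nu^2$ for some $\nu\ge\mu_h$. Then with high probability*
$$\|\mathbb Px-\mathbb Ex\|_\infty\le C\mu_h\nu,\tag{4}$$
$$\|\mathbb Ex\|_\infty\le\mathbb E\big(\vartheta[x,\nu]^Tx\big)+C\mu_h\nu.\tag{5}$$

*Proof* We use the inequality of Freedman (1975). A martingale with increments bounded by $K$ and total conditional variance at most $V$ exceeds $\sqrt{2Vz}+2Kz/3$ in absolute value with probability at most $2e^{-z}$. Take $V=CRh\nu^2$ and $z=C\log(dn)$. A union bound over coordinates gives (4).

The same inequality applies to the scalars $\vartheta_t^T\langle x\rangle_t$ and $\langle\|x\|_\infty\rangle_t^2$. It gives
$$|(\mathbb P-\mathbb E)(\vartheta^Tx)|\le C\mu_h\nu,\qquad\sum_t\|\langle x\rangle_t\|_\infty^2\le CRh\nu^2 .$$

Let $\Phi(z)=\log\sum_l2\cosh z_l$. Then $\Phi(z)\ge\|z\|_\infty$, $\nabla\Phi=\mathcal E$ and $y^T\nabla^2\Phi\,y\le\|y\|_\infty^2$. Put $\eta=\mu_h/\nu$. Summing Taylor expansions along the partial sums of $\eta\langle x\rangle_t$ yields
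$$\Big\|\sum_t\langle x\rangle_t\Big\|_\infty\le\frac{\log(4dn)}{\eta}+\sum_t\vartheta_t^T\langle x\rangle_t+\frac\eta2\sum_t\|\langle x\rangle_t\|_\infty^2 .$$
Divide by $Rh$ and use the preceding bounds to get (5). □

The hypotheses hold with $\nu=1$ whenever $\|x\|_\infty\le C(\chi+h)$.

**Lemma 2** *(I) For every $g$ there is $b$ with $\|b\|_1\le\|g\|$ and $\int\|g-g_b\|_1\,du\le\|g\|/n$. Hence, for bounded predictable $y$,*
$$|\mathbb E\{y\chi W^Tg(U)\}|\le\|g\|\,\big\{\|\mathbb E(y\phi)\|_\infty+C\mu_h^2\big\}.\tag{6}$$
*(II) For $\tau\in\mathcal T$, $Q=Q(\tau\mid\xi)$ and $|z|\le C$,*
$$1/f(Q)=W^T\dot\theta(U,\tau),\tag{7}$$
$$cz^2\le z\{F(Q+z)-\tau\}\le Lz^2.\tag{8}$$

*Proof* For (I), take $g_b=g(s/n)$ on $[s/n,(s+1)/n)$. Then use the bound on the density of $U$ and $1/(nh)\le\mu_h^2$.

Differentiating $F\{Q(\tau\mid\xi)\}=\tau$ gives (7), so $f(Q)\ge1/L$. By C3, $f\ge1/(2L)$ within $1/(2L^2)$ of $Q$. Together with the monotonicity of $F$ and $f\le L$, this gives (8). □

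**Lemma 3** *In each class there is a pilot satisfying (3) with high probability.*

Such prediction rates are standard; see Madrid Padilla and Chatterjee (2022) for $\ell_1$ balls. We include a proof for block data.

*Proof* For $\mathcal P$, run on the pilot blocks the recursion $\widetilde Q_t=L\phi^T\vartheta_t[x,1]$ with $x=\phi(\tau-1\{Y\le\widetilde Q_t\})$. Put $y=F(\widetilde Q_t)-\tau$. By (5),
$$L\|\mathbb E(y\phi)\|_\infty+\mathbb E(y\widetilde Q_t)\le C\mu_h .$$
By (6) and C1, $|\mathbb E(y\chi Q)|\le L\|\mathbb E(y\phi)\|_\infty+C\mu_h^2$. Hence $\mathbb E\{\chi y(\widetilde Q_t-Q)\}\le C\mu_h$. By (8) and Jensen's inequality, $\widetilde Q=R^{-1}\sum_t\widetilde Q_t$ satisfies (3).

Next let $\widetilde Q$ minimize the check loss on the pilot blocks over a finite set $\mathcal F$ of functions bounded by $L$. By (8), the excess risk of $\varphi\in\mathcal F$ is
$$\mathcal R(\varphi)=E\int_0^{\varphi-Q}\{F(Q+z)-\tau\}\,dz\asymp E(\varphi-Q)^2 .$$
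A block average of loss differences is bounded and has variance at most $E(\varphi-Q)^2$. By Bernstein's inequality, with high probability every empirical excess risk is within $\mathcal R(\varphi)/2+C\log(dn|\mathcal F|)/R$ of $\mathcal R(\varphi)$. Therefore
$$E(\widetilde Q-Q)^2\le C\Big\{\min_{\varphi\in\mathcal F}E(\varphi-Q)^2+\frac{\log(dn|\mathcal F|)}R\Big\}.\tag{9}$$
For $\mathcal P_k$, use the functions $W^Tb$ with $b\in n^{-1}\mathbb Z^d$, $\|b\|_1\le L$ and at most $k+1$ nonzero entries. Then $\log|\mathcal F|\le Ck\log(dn)$, and rounding towards zero costs at most $(k+1)/n$ uniformly. So (9) is at most $Ck\mu^2$. □

**Proof of Theorem 2** Fix a probe and two levels. Write $Q_1=Q(\tau\mid\xi)$, $Q_2=Q(\tau'\mid\xi)$ and $D=Q_2-Q_1$, and put
$$\Delta=\widehat Q-Q_1,\quad\Gamma=\widehat D-D,\quad y_1=F(\widehat Q)-\tau,\quad y_2=F(\widehat Q+\widehat D)-F(\widehat Q)-\delta .$$
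By C1, $\|\theta(\cdot,\tau')-\theta(\cdot,\tau)\|\le L\delta$. Hence $|\Gamma|\le3L\delta$. Also $|\Delta|\le2L+1$.

*Step 1: the signs.* By C4, for every $b$,
$$E|\phi^Tb|\ge L^{-2}\int_A|g_{b,j}|\,du\ge hL^{-2}|\mathbf l^Tb| .$$
Since $\vartheta^Tx^0=-|\phi^T\vartheta|-hL^{-2}\mathbf l^T\vartheta$, we have $\mathbb E(\vartheta^Tx^0)\le0$. So (5) gives $\|L^2\mathbb E(w\phi)-\mathbf l\|_\infty\le C\mu_h$. The approximation in Lemma 2(I) then gives, for every $g$,
$$|L^2\mathbb E\{wW^Tg(U)\}-\ell(g)|\le C\mu_h\|g\|.\tag{10}$$

*Step 2: the lower quantile.* Apply (5) to $x^1$ and multiply by $\sigma^2/\mu=\sigma_h^2/\mu_h$. This gives
$$(\sigma_h^2/\mu_h)\|\mathbb E(y_1\psi)\|_\infty+\mathbb E\{\chi y_1(\widehat Q-\widetilde Q)\}\le C\sigma_h^2 .$$
By (8),
$$y_1(\widehat Q-\widetilde Q)\ge c\Delta^2-L|\Delta||\widetilde Q-Q_1|\ge c\Delta^2/2-C(\widetilde Q-Q_1)^2.$$
With (3), we obtain
$$\mathbb E(\chi\Delta^2)\le C\sigma_h^2,\qquad\|\mathbb E(y_1\psi)\|_\infty\le C\mu_h.\tag{11}$$

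*Step 3: the gap.* We have $\|x^2_i\|_\infty\le\chi_i(\delta+1\{|Y_i-\widehat Q_i|\le2L\delta\})$. Given the past, $\widehat Q_i$ depends only on $\xi_i$. Expand the square of the block average, using C3 for diagonal terms and the two-site density bound for the others. The result is
$$E_t\langle\|x^2\|_\infty\rangle_t^2\le Ch(\delta/m^N+\delta^2)\le Ch\nu^2 .$$
Let $M=\|\mathbb E(y_2\psi)\|_\infty$. By (5), $2L\delta M+\mathbb E(y_2\widehat D)\le C\delta\mu_h\nu$. By (6), $|\mathbb E(\chi y_2D)|\le L\delta(M+C\mu_h^2)$. Thus
$$L\delta M+\mathbb E(\chi y_2\Gamma)\le C\delta\mu_h\nu.\tag{12}$$

Put $K(z)=F(Q_2+z)-F(Q_1+z)$. Then $K(0)=\delta$ and $|K'|\le C\delta$. By C3, $K'$ is Lipschitz with constant $C\delta^a$. We have the identity
$$y_2=\{F(Q_2+\Delta+\Gamma)-F(Q_2+\Delta)\}+\{K(\Delta)-K(0)\}.\tag{13}$$
The first bracket differs from $F(Q_2+\Gamma)-\tau'$ by at most $L|\Gamma\Delta|$. So $y_2=F(Q_2+\Gamma)-\tau'+O(\delta|\Delta|)$, and (8) gives $y_2\Gamma\ge c\Gamma^2-C\delta^2\Delta^2$. Insert this in (12), and use (11) and $\delta\sigma_h^2\le\mu_h\nu$. We get
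$$M\le C\mu_h\nu,\qquad\mathbb E(\chi\Gamma^2)\le C\delta\mu_h\nu.\tag{14}$$

*Step 4: cancellation.* Let $f_l=f(Q_l)$ and $v_l=1/f_l$ for $l=1,2$. From C3 and (13),
$$y_1=f_1\Delta+O(\Delta^2),\qquad y_2=f_2\Gamma+(f_2-f_1)\Delta+O(\Gamma^2+|\Gamma\Delta|+\delta^a\Delta^2).$$
Now $v_2(f_2-f_1)+(v_2-v_1)f_1=0$. Also $|v_2-v_1|\le L\delta$ and $|\Gamma\Delta|\le\Gamma^2/\delta+\delta\Delta^2$. Therefore
$$\Gamma=v_2y_2+(v_2-v_1)y_1+O(\Gamma^2/\delta+\delta^a\Delta^2).\tag{15}$$
By (7) and C1, $v_2$ and $v_2-v_1$ have the form $W^Tg(U)$, with $\|g\|\le L$ and $\|g\|\le L\delta$ respectively. The vector $w\phi$ is part of $\psi$. Hence (6), (11), (14) and (15) give
$$|\mathbb E(w\Gamma)|\le C(\mu_h\nu+\delta^a\sigma_h^2)=C\,r_h(\delta).$$
By (10), $L^2\mathbb E(wD)$ is within $C\delta\mu_h$ of the target increment. By (4) applied to $w\widehat D/\delta$, we have $|(\mathbb P-\mathbb E)(w\widehat D)|\le C\delta\mu_h$. This proves (II).

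For (I), write $\Delta=v_1y_1+O(\Delta^2)$. Then (6) and (11) give $|\mathbb E(w\Delta)|\le C\mu_h$, and (10) and (4) finish the argument as before.

There are at most $Cdn^3$ choices of covariate, probe and levels. A union bound completes the proof. □

**Proof of Theorem 1** Work on the event of Theorem 2. An interval on which $\theta_j$ vanishes is never rejected, which proves (I).

For (II), let $J$ have length $\varepsilon$ and contain a point farther than $\rho$ from $\mathcal N_j$. We show that $J$ is rejected. We use the following consequence of Taylor's formula and the equivalence of norms on polynomials. If $g_j$ has Hölder seminorm at most $L\rho$, then
$$\sup_A|g_j|\le C_2\big\{\max_\ell|\ell(g)|+\rho h^\gamma\big\},\tag{16}$$
where the maximum is over the probes on $A$.

Suppose first that $J$ meets $\mathcal N_j$. Then $J\setminus\mathcal N_j$ contains an open interval of length $\rho$ with an endpoint $t\in\mathcal N_j$. Its closure contains a point $t'$ with $b:=\sup_u|\theta_j(u,t')|\ge s_j(\rho)$. Both $\theta_j$ and $\dot\theta_j$ vanish at $t$, so $b\le L\rho^2$.

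In the parametric case take $h=1$. Otherwise take the largest dyadic $h\le1$ with $C_2\rho h^\gamma\le b/4$, so that $h\ge c(b/\rho)^{1/\gamma}$. In both cases the signal condition gives
$$b\ge C_3\,r(\rho)/\sqrt h\ge C_3\mu_h\rho,$$
where $C_3$ can be made arbitrarily large by increasing $C_1$. Since $b\le L\rho^2$, we get $\mu_h\le\rho$. It follows that $h\ge\mu^2$, $r_h(\rho)\le2b/C_3$ and $1/n\le b/C_3$.

Move $t$ and $t'$ inwards to the nearest grid points. The increment of $\theta_j$ between them has supremum at least $b-2L/n\ge b/2$. By (16), or directly in the parametric case, some probe of this increment has size at least $cb$. For large $C_3$ this exceeds $2C_0r_h(\rho)$, so $J$ is rejected.

If $J$ does not meet $\mathcal N_j$, then $b:=\sup_{\tau\in J}\sup_u|\theta_j(u,\tau)|$ lies in $[C_1\mu^{e_j},L]$. Some grid level in $J$ attains at least $b/2$. Choose $h$ as above with $1$ in place of $\rho$. Then $b\ge C_3\mu_h$, so $h\ge\mu^2$. By (16), some probe of $\theta(\cdot,\tau)$ exceeds $2C_0\mu_h$, and $J$ is rejected. □

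We turn to the lower bounds. Let $\tau_0$ be the midpoint of $\mathcal T$. Choose a distribution function $F_0$ with $F_0(0)=\tau_0$ and a smooth positive density $f_0$, such that $f_0'$, $f_0''$ and $(\log f_0)'$ are bounded. Let $I_s$ be the $s$-neighbourhood of $F_0^{-1}(\mathcal T)$. We also require $f_0$ to equal a constant $\pi_0$ on $I_4$. A sufficiently long plateau with exponential tails has these properties.

Fix $\kappa>2+a$; for Theorem 3 take $\kappa=4$. Define
$$H(x)=\frac{d^2}{dx^2}(1-x^2)_+^{\kappa+2},\qquad\rho'=5\rho/\pi_0,\qquad G_0(y)=C'b\,H(y/\rho').$$
On $[-1,1]$, $H$ is a multiple of $(1-x^2)^\kappa\{(2\kappa+3)x^2-1\}$. It has four zeros, each of order at most $\kappa$. So $\sup_I|H|\ge c|I|^\kappa$ for all intervals $I\subset[-1,1]$.

For even $G$, write $G(y)=\int\cos(\omega y)\widehat G(\omega)\,d\omega$ and $|G|_s=\int(1+|\omega|)^s|\widehat G(\omega)|\,d\omega$. The Fourier transform of $(1-x^2)_+^{\kappa+2}$ is $O\{(1+|\omega|)^{-\kappa-3}\}$. Hence
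$$|\widehat H(\omega)|\le C\omega^2(1+|\omega|)^{-\kappa-3},\qquad|G_0|_s\le Cb\rho^{-s}\quad(0\le s\le2+a).\tag{17}$$

**Lemma 4** *Let $F_+$ and $F_-$ have densities satisfying C3 with a fixed constant. Suppose that on $I_1$ we have $F_+-F_-=G_0$, and that $F_\pm-F_0$ and their derivatives are sufficiently small there. Let $Y$ have conditional distribution function $F_\pm$ according as $Z_j=\pm1$.*

*Then, for large $L$ and $C'$, (1) and C1–C3 hold with $\beta_j$ the only nonzero slope. The complement of its null set is an interval of length between $5\rho$ and $20\rho$. Its signal at every scale $t$ is at least $b(t/\rho)^\kappa$.*

*Proof* Let $Q_\pm=F_\pm^{-1}$. Model (1) holds with intercept $(Q_++Q_-)/2$ and $\beta_j=(Q_+-Q_-)/2$. For $\tau\in\mathcal T$, both quantiles lie in $I_1$, where the densities lie in $[\pi_0/2,2\pi_0]$. This gives C1, and C2 is trivial.

Since $F_+(Q_-)-F_+(Q_+)=G_0(Q_-)$, we have $|\beta_j(\tau)|\asymp|G_0\{Q_-(\tau)\}|$. So the complement of the null set is the image of $(-\rho',\rho')$ under $F_-$. It has the stated length and leaves more than $\varepsilon$ on either side. The map $Q_-/\rho'$ sends a subinterval of length $t$ onto an interval of length at least $t/(10\rho)$. The lower bound on $\sup_I|H|$ finishes the proof. □

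The next lemma builds a block with prescribed fine structure in its one-site law. The block carries no more information than a single draw, yet its two-site densities are bounded.

**Lemma 5** *Let $s\in\{1,2\}$, and let $G\neq0$ be even with $|G|_{2+a}$ sufficiently small. For $z\in\{0,1\}$ there are random variables $\omega,\zeta,\epsilon_1,\epsilon_2,\dots$ with the following properties.*

*(I) Given $\omega$, the other variables are independent, and the $\epsilon_i$ have a common density bounded by $5/2$. Only the conditional law of $\zeta$ depends on $z$.*

*(II) Given $\omega$, $\zeta$ has density $f_0\{1+z\,O(|G|_s)\}$. If $s=2$, its log-density is $C$-Lipschitz.*

*(III) The distribution function of $\zeta+\epsilon_i$ equals $F_0+zG$ on $I_2$. Its density satisfies C3 with a fixed constant.*

*Proof* Draw $\omega$ from the density $(1+|\omega|)^s|\widehat G(\omega)|/|G|_s$. Let $\epsilon_i$ be uniform on $\{x:|x|\le1,\ \cos\omega x\ge1/2\}$. This set is symmetric and has measure at least $2/5$. Put
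$$c_\omega=E(\cos\omega\epsilon_i\mid\omega)\ge\tfrac12,\qquad A_\omega=\frac{|G|_s\operatorname{sgn}\widehat G(\omega)}{c_\omega(1+|\omega|)^s}.$$
Take a smooth cutoff $\Upsilon$ that equals $1$ on $I_3$ and is supported in $I_4$. Give $\zeta$ the distribution function $F_0(y)+zA_\omega\Upsilon(y)\cos\omega y$. The first $s$ derivatives of the perturbation are $O(|G|_s)$, and $f_0=\pi_0$ on its support. This proves (I) and (II).

For $y\in I_2$, we have $y-\epsilon_i\in I_3$, where $F_0$ is linear and $\Upsilon=1$. By symmetry of $\epsilon_i$,
$$P(\zeta+\epsilon_i\le y)=F_0(y)+zE(A_\omega c_\omega\cos\omega y)=F_0(y)+zG(y).$$
On the whole line, the Hölder norm of order $2+a$ of this distribution function is at most $C+CE\{|A_\omega|(1+|\omega|)^{2+a}\}\le C(1+|G|_{2+a})$. □

**Proof of Theorem 3 (I)** Here $\log(dn)\le C\log q$. Also, $b$ is at most $3c$ times one of the three terms of (2), and we treat each possibility in turn.

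Unless stated otherwise, $U$ is uniform and the non-intercept covariates are independent random signs, independent of $U$. In every design below, the coordinates of $W$ are orthogonal, with second moments at least $1/6$. Thus $E|W^Tb'|\ge|E(W_jW^Tb')|\ge|b'_j|/6$ for all $b'\in\mathbb R^d$, which gives C4.

*Case 1: $b\le3c\lambda\sqrt\rho$.* Take independent sites. Under $P_j$, let $Y$ have distribution function $F_0+1\{Z_j=1\}G_0$. Under $P_0$, let it have $F_0$.

By Lemma 4, under $P_j$ the null set of $Z_j$ has a gap, which is the same for every $j$. The other $Z_{j'}$ have null set $\mathcal T$. All of them have infinite signal at scale $\varepsilon$. A procedure that resolves $(\rho,b)$ therefore identifies $j$: it is the only index whose estimated null set stays farther than $\rho$ from the midpoint of the gap. But
$$\mathrm{KL}(P_j\,\|\,P_0)\le Cn\int G_0'^2\le Cnb^2/\rho\le Cc^2\log q .$$
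By Fano's inequality, the average probability of identifying $j$ is at most $Cc^2+\log2/\log q$. This is below $1/2$ for small $c$ and large $n$.

In the remaining cases, partition the rectangle into $R'\le Cn/m^N$ cubes of side $m$, truncated at the boundary. Different cubes are independent. The covariates, $\omega$ and $\zeta$ are shared within a cube, and each site has its own $\epsilon_i$. Then C5 holds by Lemma 5(I).

*Case 2: $b\le3c\mu\rho$.* Apply Lemma 5 with $G=G_0$ and $s=1$, and let $Y_i=\zeta+\epsilon_i$. Take $z=1\{Z_j=1\}$ under $P_j$ and $z=0$ under $P_0$. Lemma 4 applies again. Revealing $\omega$ and $\zeta$ can only increase the divergence, so
$$\mathrm{KL}(P_j\,\|\,P_0)\le CR'|G_0|_1^2\le CR'(b/\rho)^2\le Cc^2\log q .$$
Conclude as in Case 1.

*Case 3: $b\le3c\sigma^2\rho^a$.* For the class $\mathcal P$, put $k=\lfloor1/\mu\rfloor$, so that $k\mu^2\asymp\sigma^2$ in both classes. Keep $Z_1$ a random sign. For $l\ge2$, let $Z_l=1\{Z_1=1\}V_l$, with independent $V_l$ uniform on $[-1,1]$.

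Fix a small $c_1\le1$. For a $k$-subset $S$ of $\{2,\dots,q\}$, put $\Xi_S=c_1\mu\sum_{l\in S}V_l$, so that $|\Xi_S|\le1$. Its characteristic function is $\varphi(\omega)=\{\sin(c_1\mu\omega)/(c_1\mu\omega)\}^k$. Since $|\sin x/x|\le\exp\{-\min(1,x^2)/C\}$, we have
$$1-\varphi(\omega)\ge\min(1,c_1^2k\mu^2\omega^2)/C .$$
Define $G$ by $\widehat G=\widehat G_0/(\varphi-1)$. By (17),
$$|G|_{2+a}\le C\Big(\frac b{\rho^{2+a}}+\frac b{c_1^2\sigma^2\rho^a}\Big),$$
which is small if $c$ is small relative to $c_1^2$. By construction,
$$EG(y-\Xi_S)-G(y)=G_0(y).\tag{18}$$

Apply Lemma 5 to this $G$, with $s=2$ and $z=1$. Let $\Xi'$ be an unobserved independent copy of $\Xi_S$, one for each cube. Define
$$P_S:\ \ Y_i=\zeta+1\{Z_1=1\}\Xi_S+\epsilon_i,\qquad P_*:\ \ Y_i=\zeta+1\{Z_1=1\}\Xi'+\epsilon_i .$$
Under $P_S$, the middle term equals $c_1\mu\sum_{l\in S}Z_l$. So $P_S$ is a location model in $\mathcal P_k$ with $\beta_1\equiv0$.

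Under $P_*$, (18) shows that the two conditional distribution functions on $I_1$ are $F_-=F_0+G$ and $F_+=F_0+G+G_0$. By Lemma 4, $P_*\in\mathcal P_1$, the null set of $Z_1$ has a gap of length at least $5\rho$, and its signal at scale $\rho$ is at least $b$. A procedure that resolves $(\rho,b)$ therefore distinguishes $P_*$ from every $P_S$.

It remains to show that $P_*$ is close to the uniform mixture $\bar P$ of the $P_S$. Reveal $\omega$ and $\zeta'=Y_i-\epsilon_i$ in each cube, and let $f_\omega$ be the conditional density of $\zeta$. The likelihood ratio $\mathcal L_S$ of one cube equals $1$ if $Z_1=-1$. Otherwise
$$\mathcal L_S=\frac{f_\omega(\zeta'-\Xi_S)}{E_{\Xi'}f_\omega(\zeta'-\Xi')}.$$
Under $P_*$, the $V_l$ are independent of $(Z_1,\omega,\zeta')$. Conditionally on this triple, $\mathcal L_S$ is a symmetric function of $(V_l)_{l\in S}$ with mean $1$. Its variance is at most $CE\Xi_S^2\le Cc_1^2k\mu^2$, because $\log f_\omega$ is Lipschitz and $|\Xi_S|\le1$.

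Let $J=|S\cap S'|$. In the orthogonal decomposition of Hoeffding (1948), this variance is $\sum_{t\ge1}\binom kt u_t$ with $u_t\ge0$, and the conditional covariance of $\mathcal L_S$ and $\mathcal L_{S'}$ is $\sum_{t\ge1}\binom Jt u_t$. Since $\binom Jt\le(J/k)\binom kt$,
$$E_*\mathcal L_S\mathcal L_{S'}\le1+Cc_1^2\mu^2J .$$
Choose $c_1$ so that $Cc_1^2\mu^2R'\le\frac14\log q$. A given $t$-subset lies in a uniform $S'$ with probability at most $\{k/(q-1)\}^t$. Expanding over subsets of $S$ gives
$$1+\chi^2(\bar P\,\|\,P_*)\le Eq^{J/4}\le\Big(1+\frac{kq^{1/4}}{q-1}\Big)^k\longrightarrow1,$$
because $k^2\le\mu^{-2}\le n\le q^{1/2}$. So the total variation distance tends to zero, and the worst-case probability of success is at most $1/2+o(1)$. □

**Proof of Theorem 3 (II)** Take independent sites and the design of Case 1. Let $K_0$ be a smooth function supported in $[0,1]$ with $\sup|K_0|=1$, and put $h=(b/\rho)^{1/\gamma}\le1$. For $2\le j\le p$, define $P_j$ by
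$$Q(\tau\mid\xi)=F_0^{-1}(\tau)+C'b\,X_jH\Big(\frac{\tau-\tau_0}{3\rho}\Big)K_0(U/h).$$
Because $b\le c\rho^{2+a}$, this function increases in $\tau$ and satisfies C1 and C3. The choice of $h$ gives C2. The null set of $X_j$ has a gap of length $6\rho$, and $s_j(\rho)\ge b$ for large $C'$.

The conditional density differs from $f_0$ by $O(b/\rho)$, and only on a set of $(u,y)$ of measure $O(h\rho)$. Hence
$$\mathrm{KL}(P_j\,\|\,P_0)\le Cn\rho(b/\rho)^{2+1/\gamma}\le Cc^2\log p .$$
Fano's inequality applies as in Case 1. □

**Proof of Corollary 1** For $\rho=C\rho^*$ with $C$ large, we have $\rho^\kappa/L\ge C_1r(\rho)$. For large $n$, also $\rho\le\varepsilon$ and $\varepsilon^\kappa/L\ge C_1\mu$. So Theorem 1 gives the upper bound.

For the lower bound, take $\rho=c_2\rho^*$ and $b=\rho^\kappa$, and build $H$ with the given $\kappa>2+a$. For small $c_2$ and large $n$, we have $b\le c\min\{r(\rho),\rho^{2+a}\}$. By Lemma 4, the coefficients tested in Cases 1–3 have signal at least $t^\kappa$ at every scale $t$. Those three arguments therefore apply unchanged. □
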